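# ACCELERATION UNDER UNIFORM SECOND ORDER CONDITIONS IN NONLINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study nonconvex equality constrained problems under the hypotheses that Cirinà proposed for a global estimate of the penalty parameter. These require that the constraint Jacobian have uniformly full rank, and that the Hessian of the Lagrangian be uniformly positive on its kernel for all multipliers in a set $Y$. We assume them near a feasible sublevel set that is compact and connected, and we take for $Y$ a ball whose radius is ten times the a priori bound on the multipliers. We prove that on this sublevel set the objective agrees with a strongly convex function. Given a feasible point and the constants, the problem can then be solved with $\sqrt\kappa$ evaluations of the functions and their first derivatives, up to logarithmic factors. Here $\kappa$ is the ratio of the upper bound on the Hessian to its lower bound on the kernel. This is Nesterov's rate, with no extra factor for the curvature or the diameter of the feasible set. In high dimension it is optimal, up to the logarithms, among deterministic methods using derivatives of any order. It is lost if $Y$ is narrower by a power of $\kappa$.

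## 1. INTRODUCTION

Let $f:R^n\to R$ and $g:R^n\to R^m$, $n>m>0$, be of class $C^2$. We deal with the problem

(P) minimize $f(x)$ over the set $g(x)=0$.

Write $\ell(x,y)=f(x)+(y,g(x))$ for the Lagrangian, $Q(x,y)$ for its Hessian in $x$, and $G(x)$ for the Jacobian of $g$. The multiplier method of Hestenes [9] and Powell [19] minimizes $\ell(\cdot,y)+\frac r2|g|^2$ and then replaces $y$ by $y+rg(x)$. Its local theory needs $r$ so large that $Q+rG^TG$ is positive definite. Cirinà [4] computed such an $r$ at a single point. He conjectured that one value serves on a whole set $X\times Y$ if $G$ and $Q$ are bounded there and

$$(1.1)\qquad |G(x)^Tu|\ge\sigma|u|\quad(u\in R^m),\qquad (Q(x,y)s,s)\ge\mu|s|^2\quad(s\in\ker G(x)).$$

His purpose was to save the function evaluations spent on trial values of $r$. We take up the question behind the conjecture: how many evaluations does a problem satisfying (1.1) require?

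Let $|Q|\le K$ and $\kappa=K/\mu$. The existence of a uniform $r$ is elementary. Splitting $s$ along $\ker G$ and its orthogonal complement gives $Q+rG^TG\ge\frac\mu2I$ for $r\ge4K^2/(\mu\sigma^2)$. This does not settle the question, for two reasons. The resulting matrix can have condition number of order $\kappa^2$. Moreover, the Hessian of the augmented Lagrangian is $Q(x,y+rg(x))+rG^TG$, and $y+rg(x)$ belongs to $Y$ only in a thin, generally nonconvex, layer about the feasible set.

For strongly convex problems without constraints the answer is $\sqrt\kappa$, up to a logarithm - see Nesterov [16] and Nemirovski and Yudin [15]. With constraints, positivity of $Q$ on $\ker G$ at the least squares multiplier means that $f$ is convex along geodesics of the feasible set, and gradient projection has a rate governed by $\kappa$ - see Luenberger [12] and Rapcsák [20].

On manifolds whose geodesics can be computed, accelerated rates are known near the solution [22], or with factors that grow with curvature and diameter [10,13], or under a stronger notion of convexity on Hadamard manifolds [6]. Geodesic convexity alone does not permit acceleration in general [8,5]. When the constraints are known only through evaluations, there are accelerated rates for convex problems [14]. For nonconvex problems there are local linear rates [7] and $O(\varepsilon^{-2})$ bounds for approximate stationarity [11]. We know of no earlier global accelerated rate under (1.1).

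In section 2 we show that, when $Y$ is wide enough, (1.1) integrates to the ordinary convexity inequality between any two points of a connected feasible sublevel set. This is a global relative of the local hidden convexity studied by Rockafellar [21]. In section 3 we use it to obtain the rate $\sqrt\kappa$, as part of a bound that passes from $\sqrt\kappa$ to $\kappa$ as positivity on $Y$ is relaxed. The method uses multipliers, but it is not the Hestenes–Powell iteration and it has no penalty parameter. In section 4 we show that the bound is sharp throughout this range, up to logarithmic factors.

Several ingredients are borrowed. The alternative between large and small gradients is that of Allen-Zhu and Orecchia [1]. The search towards an auxiliary point is used in [17], the step that moves this point is of Polyak's type [18], and the proximal outer loop is as in [2]. The new step is to follow an unknown curved feasible set over long distances, at a cost proportional to the square root of the decrease obtained.

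## 2. A GLOBAL ESTIMATE

Norms are Euclidean, and $C,c$ denote positive absolute constants. Let $x_0$ be feasible and let $\Gamma,\sigma,K,\mu$ be positive. Put

$$W=\{x: f(x)\le f(x_0)+\Gamma^2/K,\ |g(x)|\le\sigma\Gamma/K\},\qquad S=\{x\in W:g(x)=0\},$$

$$Y=\{y:|y|\le10\,\Gamma/\sigma\}.$$

Let $X$ be an open set containing the closed ball of radius $\Gamma/K$ about each point of $W$. Suppose

(2.1) $S$ is compact and connected;

(2.2) $|\nabla f(x)|\le\Gamma$, $|G(x)^Tu|\ge\sigma|u|$ and $|Q(x,y)|\le K$, for all $x\in X$, $y\in Y$, $u\in R^m$.

The least squares multiplier $\hat y=-(GG^T)^{-1}G\nabla f$ then has norm at most $\Gamma/\sigma$ on $X$. For feasible $x\in X$ and $s\in\ker G(x)$ suppose also

(2.3) $(Q(x,\hat y(x))s,s)\ge\mu|s|^2$;

(2.4) $(Q(x,y)s,s)\ge-\nu|s|^2$ for all $y\in Y$, where $\nu$ is a real constant.

Condition (1.1) implies (2.3) and (2.4) with $\nu=-\mu$. Let $d(x,x')$ denote the infimum of the lengths of the curves that join $x$ to $x'$ in $S$.

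**Theorem 2.1** (Global estimate)

Suppose that (2.1)–(2.4) hold.

(i) Any $x,x'\in S$ are joined by a shortest curve in $S$. Along it $f$ is a convex function of arc length, and $d(x,x')\le2\Gamma/\mu$. Problem (P) has a unique solution $\bar x$, and

$$(2.5)\qquad \tfrac\mu2\,d(x,\bar x)^2\le f(x)-f(\bar x)\le\Gamma^2/(2\mu),\qquad x\in S.$$

(ii) If $x,x'\in S$, and $y\in R^m$ is such that $w=\nabla_x\ell(x,y)$ has norm at most $9\Gamma$, then

$$(2.6)\qquad f(x')\ge f(x)+(w,x'-x)-\tfrac\nu2\,d(x,x')^2 .$$

**Remark 2.2.** Let $\nu=-\mu$, and let $F(z)$ be the supremum of $f(x)+(w,z-x)+\frac\mu2|z-x|^2$ over the pairs $(x,w)$ allowed in (ii). Then $F$ is strongly convex on $R^n$ and equals $f$ on $S$. Its unconstrained minimizer is $\bar x$, since $(\bar x,0)$ is one of the pairs. However, the data give the values of $F$ only on $S$, so a convex method cannot simply be applied to it.

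**Remark 2.3.** The hypotheses do not confine $S$ to a nearly flat piece of the feasible set. Let $n\ge3$, $x=(u,x_n)$, $q(u)=(1+|u|^2)^{1/2}$ and

$$g=x_n-q(u)/100,\qquad f=q(u)+\mu|u|^2+g\sin u_1,$$

with $|u|=1/\mu$ at $x_0$. For small $\mu$ the hypotheses hold with $\Gamma=5$, $\sigma=1$, $K=100$, $\nu=-\mu$. No function $\ell(\cdot,y)$ is convex. The diameter of $S$ is of order $\kappa$, while its curvature at $u=0$ is a positive constant.

**Proof of theorem 2.1.**

The feasible points of $X$ form a $C^2$ manifold $\Sigma$. By the Euler–Lagrange equation, a locally shortest curve $\gamma$ of constant speed in $\Sigma$ is a geodesic: it is $C^2$, and $\gamma''$ lies in the range of $G(\gamma)^T$.

For a fixed vector $w$ put $y_w=-(GG^T)^{-1}G(\nabla f-w)$ along $\gamma$. Differentiating $g(\gamma)=0$ twice gives

$$(\nabla f-w,\gamma'')=-(y_w,G\gamma'')=(y_w,d^2g[\gamma',\gamma']),$$

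and therefore

$$(2.7)\qquad \frac{d^2}{dt^2}\big[f(\gamma)-(w,\gamma)\big]=(Q(\gamma,y_w)\gamma',\gamma').$$

For $w=0$ this is the formula used in [12]. With (2.3) it gives $(f\circ\gamma)''\ge\mu|\gamma'|^2$.

Two sufficiently close points of $S$ are joined by a shortest curve of $\Sigma$. This curve lies in $S$, because $f$ is convex along it. By (2.1), any two points of $S$ are therefore joined by a rectifiable curve in $S$, and hence by a shortest one. Small pieces of the latter are also shortest in $\Sigma$, so it is a geodesic.

At unit speed we have $|(f\circ\gamma)'|\le\Gamma$ and $(f\circ\gamma)''\ge\mu$, which bounds the length by $2\Gamma/\mu$. The same two inequalities, on a geodesic joining $x$ to a minimizer $\bar x$ of $f$ on $S$, give (2.5) and uniqueness.

For (ii), let $\gamma:[0,1]\to S$ be a shortest curve from $x$ to $x'$. The derivative of $f(\gamma)-(w,\gamma)$ vanishes at $0$, since $\nabla f(x)-w=-G(x)^Ty$. Also $|y_w|\le(\Gamma+9\Gamma)/\sigma$, so $y_w\in Y$ along the whole curve. By (2.7) and (2.4) the second derivative is at least $-\nu\,d(x,x')^2$, and (2.6) follows. ∎

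## 3. AN ACCELERATED METHOD

In this section an *evaluation* is the computation of $f,g,\nabla f,G$ at one point. Arithmetic is exact and is not counted.

If $\nu\le0$, put $\lambda_0=\mu$. If $\nu>0$, let $A$ satisfy $d(x,x')\le A|x-x'|$ on $S$, and put $\lambda_0=\mu+A^2\nu$.

**Theorem 3.1** (Number of evaluations)

Suppose that (2.1)–(2.4) hold, that $\lambda_0\le\lambda\le K$ and that $0<\varepsilon\le1$. Put $\Lambda=\log(10\kappa/\varepsilon)$. Given $x_0,\Gamma,\sigma,K,\mu,\lambda,\varepsilon$, the deterministic method described below finds a point within $\varepsilon\Gamma/K$ of $\bar x$ with at most

$$C\,\frac{\sqrt{K\lambda}}{\mu}\,\Lambda^3\log\Lambda$$

evaluations. If $\nu\le0$, and in particular under (1.1), the choice $\lambda=\mu$ gives $C\sqrt\kappa\,\Lambda^3\log\Lambda$.

The rest of the section is devoted to the proof. By rescaling $x$, $f$ and $g$ we may assume $\Gamma=\sigma=K=1$, so that $\mu\le\lambda\le1$. From (2.2), applied to $0$ and to $\pm y$, we get $|d^2f|\le1$ and $|d^2g|\le1/10$ on $X$.

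Let $P_x$ be the orthogonal projector on $\ker G(x)$, let $N_x=I-P_x$, and let $V_x$ be the range of $N_x$. Fix the tolerances

$$\eta=10^{-14}\mu^4\varepsilon^2,\qquad \omega=50\eta/\mu .$$

Call $x$ *admissible* if $|g(x)|\le\eta$ and $f(x)\le f(x_0)+\frac12$.

For a point $q$ and an $m$-dimensional subspace $V$, apply Newton's method to the equation $g=0$ on the affine space $q+V$, starting from $q$. Let $R(q,V)$ be the point reached after $1+\lceil\log_2\log_2(1/\eta)\rceil$ steps. It is undefined if a singular matrix is met. Its computation costs at most $C\log\Lambda$ evaluations.

**Lemma 3.2** (Restoration)

Let $x$ be admissible, let $|P_xv|\le|v|/2$ for $v\in V$, and let $|q-x|\le1/4$. Then $x^+=R(q,V)$ is defined, and

$$|g(x^+)|\le\eta,\qquad |x^+-q|\le2|g(q)|,\qquad |x^+-x|\le3\big(\operatorname{dist}(x,q+V)+\eta\big).$$

Moreover, every admissible $x$ is within $2\eta$ of a point $\tilde x\in S$.

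**Proof**

On $V$ we have $|N_xv|\ge\frac{\sqrt3}2|v|$. Hence $G(x)|_V$ has an inverse $J$, with $|J|\le1.2$ and $|JG(x)|\le1.2$. Newton's method is unchanged if $g$ is replaced by $k=Jg$.

On the unit ball about $x$ we have $|d^2k|\le0.12$, so $dk|_V$ is within $0.12$ of the identity. In this ball a Newton step from a point with $|k|=\rho$ has length at most $1.14\rho$. It leaves both $|k|$ and $|g|$ at most $0.08\rho^2$.

Since $|k(q)|\le0.31$, the total length of the steps is at most $1.2|k(q)|$, and the iterates stay in the ball. They converge quadratically, which gives the first two inequalities.

Now write $x^+-x=s+v$, with $v\in V$ and $|s|=\operatorname{dist}(x,q+V)$. Taylor's formula for $k$ at $x$ gives

$$|v|\le2.4\eta+1.2|s|+0.06(|s|+|v|),$$

whence the third inequality. For the last assertion take $q=x$ and $V=V_x$, and let $\tilde x$ be the limit of the iterates. ∎

The method consists of *cycles*. A cycle starts from a point $a$ with $|g(a)|\le\eta$ and $f(a)\le f(x_0)$. It tries to lower $f$ by an amount $\Delta$ satisfying

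$$(3.1)\qquad \mu^2\varepsilon^2/544\le\lambda\Delta\le1/68 .$$

The choice of the tolerances then gives

$$(3.2)\qquad \eta\le\omega\le10^{-9}\lambda^2\Delta ,$$

which we use to absorb error terms. Put

$$\varphi(x)=f(x)+\tfrac\lambda2|x-a|^2,\qquad p(x)=P_x\nabla\varphi(x),$$

$$B(x,x')=\varphi(x')-\varphi(x)-(p(x),x'-x).$$

Call $x$ a *working point* if $|g(x)|\le\eta$, $\varphi(x)\le f(a)$ and $f(x)>f(a)-\Delta$. Such a point is admissible, and $|x-a|\le\sqrt{2\Delta/\lambda}$. Thus $\lambda|x-a|\le1/4$ and $|\nabla\varphi(x)|\le5/4$. On the unit ball about it, $|\nabla\varphi|\le3$ and $|d^2\varphi|\le2$.

**Lemma 3.3** (Estimates at a working point)

Let $x$ be a working point.

(i) If $s\in\ker G(x)$ and $|s|\le1/4$, then $x^+=R(x+s,V_x)$ is admissible, and

$$|x^+-x-s|\le|s|^2/10+2\eta,\qquad \varphi(x^+)\le\varphi(x)+(p(x),s)+2|s|^2+6\eta .$$

(ii) For every admissible $x'$,

$$(3.3)\qquad B(x,x')\ge5\,|N_x(x'-x)|-\omega .$$

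(iii) If $x'$ is a working point with $B(x,x')\le1/4$, then $|N_x(x'-x)|\le1/10$, and $|P_{x'}v|\le|v|/2$ for all $v\in V_x$.

**Proof**

Part (i) follows from lemma 3.2 and Taylor's formula, since $|g(x+s)|\le\eta+|s|^2/20$.

For (ii), let $v\in V_x$ with $|v|\le5$, and define $y$ by $G(x)^Ty=v-N_x\nabla\varphi(x)$. Then $y\in Y$, and

$$w=\nabla_x\ell(x,y)=p(x)+v-\lambda(x-a)$$

has norm at most $6.5$. The vector $\nabla_x\ell(\tilde x,y)$ is within $2\eta$ of $w$. So (2.6) applies at $\tilde x,\tilde x'$, and its last term is at least $-\frac\lambda2|\tilde x'-\tilde x|^2$. Since $|\tilde x'-\tilde x|\le2/\mu$, returning to $x,x',w$ costs at most $\omega$:

$$f(x')\ge f(x)+(w,x'-x)-\tfrac\lambda2|x'-x|^2-\omega .$$

This is the same as $B(x,x')\ge(v,x'-x)-\omega$. Maximizing over $v$ gives (3.3).

The first assertion of (iii) follows from (3.3). For the second, let $e$ be a unit vector in $\ker G(x')$ and put $x^\pm=R(x'\pm e/4,V_{x'})$. By (i) at $x'$,

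$$B(x,x^+)+B(x,x^-)\le2B(x,x')+\tfrac14+\tfrac1{64}+17\eta\le0.77 .$$

By (3.3) the same sum is at least

$$5|N_x(x^+-x^-)|-2\omega\ge\tfrac52|N_xe|-0.07 .$$

Hence $|N_xP_{x'}|\le1/2$, and the transpose has the same norm. ∎

Inequality (3.3) is the basis of the method. It says that the feasible set can move away from a tangent space only as far as $\varphi$ rises above its linearization.

We now describe a cycle. Put

$$b=\min\{5/4,\ \Delta^{1/2}\lambda^{1/4}\},\qquad M=b^2/(\lambda\Delta),$$

so that

$$(3.4)\qquad 1\le M\le\lambda^{-1/2},\qquad M\Delta\le2/\lambda .$$

Let $\Pi$ be the projection on the ball of radius $3\sqrt{\Delta/\lambda}$ about $a$. The cycle keeps a working point $x$ and a point $z$ of this ball, both initially equal to $a$. With $v=z-x$, so that $|v|\le4.5\sqrt{\Delta/\lambda}$, it repeatedly performs the first of the following operations that applies.

(a) *Gradient step.* If $|p(x)|>b$, replace $x$ by $R(x-p(x)/5,V_x)$.

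(b) *Multiplier step.* If $(p(x),v)+4b|N_xv|\ge-\Delta$, put

$$w=p(x)+4b\,N_xv/|N_xv|,$$

omitting the second term if $N_xv=0$. Replace $z$ by $\Pi\big(z-\Delta w/(17b^2)\big)$.

(c) *Run.* Otherwise move $x$ by the procedure below.

The vector $w$ in (b) is the gradient of the Lagrangian of $\varphi$, at a multiplier deliberately displaced from its least squares value.

At the start of a run put $\beta=-(p(x),v)$. Since (a) and (b) do not apply,

$$(3.5)\qquad \Delta+4b|N_xv|<\beta\le b|v| .$$

Let $x^0=x$, $d^0=P_xv$, $t_0=0$, and write $\alpha_j=(p(x^j),d^j)$, so that $\alpha_0=-\beta$. The run continues as long as $\alpha_j<-\beta/2$ and $t_j<1/2$.

At step $j$, a trial value $h$ is *accepted* if $x'=R(x^j+hd^j,V_{x^j})$ is defined and

$$(3.6)\qquad |g(x')|\le\eta,\qquad B(x^j,x')\le\tfrac14\min\{1,h\beta\}.$$

If $1/4$ is accepted, take $h_j=1/4$. Otherwise bisect the interval $[h_*,1/4]$, where $h_*=\lambda/1000$; we show below that $h_*$ is accepted. Stop with an accepted value $h_j$ and a rejected value $h'$ such that $0<h'-h_j\le\eta\lambda/2$. Let $x^{j+1}$ be the point belonging to $h_j$, and put

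$$c^j=(x^{j+1}-x^j)/h_j,\qquad d^{j+1}=P_{x^{j+1}}c^j,\qquad t_{j+1}=t_j+h_j .$$

The last point of the run becomes the new $x$.

The cycle *succeeds*, and returns the point found, as soon as a gradient step or an accepted trial gives $f\le f(a)-\Delta$. It *fails* as soon as the number of multiplier steps exceeds $153M$.

By lemma 3.3(i), a gradient step lowers $\varphi$ by at least $b^2/10$. An accepted trial gives

$$(3.7)\qquad \varphi(x')=\varphi(x^j)+h\alpha_j+B(x^j,x')\le\varphi(x^j)-h\beta/4 .$$

Thus all points produced in these two ways are working points, until the cycle succeeds.

**Lemma 3.4** (Runs)

(i) A run is well defined. It has at most $10+6\sqrt\delta$ steps, where $\delta$ is the decrease of $\varphi$ in all its steps but the last.

(ii) If a run is immediately followed by another, the second has parameter at most $0.9\beta$.

**Proof**

Put $B_j=B(x^j,x^{j+1})$. Note that $N_{x^j}c^j=c^j-d^j$ and $N_{x^{j+1}}c^j=c^j-d^{j+1}$. If $x^{j+1}$ is a working point, (3.3) applies in both directions and gives

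$$(3.8)\qquad B_j\ge5h_j|c^j-d^j|-\omega,\qquad h_j(\alpha_{j+1}-\alpha_j)\ge B_j+5h_j|c^j-d^{j+1}|-\omega .$$

Since $h_j\ge h_*$ and $t_j<3/4$, there are at most $1/h_*$ steps. By (3.2) and (3.5), $\sum2\omega/h_j\le\beta/100$. The total variation of the direction therefore satisfies

$$(3.9)\qquad U_j=\sum_{i<j}\big(|c^i-d^i|+|d^{i+1}-c^i|\big)\le\tfrac15(\alpha_j+1.01\beta).$$

While the run continues, (3.9) and (3.5) give $|d^j|\le2|v|\le9\sqrt{\Delta/\lambda}\le2/\lambda$. Lemma 3.3(i) then applies to the trial $h_*$, and gives

$$B\le0.162\,h_*\Delta+6\eta\le\tfrac14\min\{1,h_*\beta\}.$$

So $h_*$ is accepted, and by induction the run is well defined.

We claim that

$$(3.10)\qquad h_j<1/4\ \Longrightarrow\ B_j\ge\tfrac18\min\{1,h_j\beta\}.$$

Indeed $(h'-h_j)|d^j|\le\eta$. By lemma 3.3(iii), lemma 3.2 applies at $x^{j+1}$, with $V=V_{x^j}$ and $q=x^j+h'd^j$. The trial $h'$ thus yields a point with $|g|\le\eta$ within $6\eta$ of $x^{j+1}$. Its rejection is therefore due to the second test in (3.6), and

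$$B_j+26\eta\ge\tfrac14\min\{1,h_j\beta\}.$$

This implies (3.10), because $\min\{1,h_j\beta\}\ge h_*\Delta\ge10^6\eta$.

Now consider all steps but the last. Their increments $\alpha_{j+1}-\alpha_j$ add up to less than $\beta/2$. By (3.8),

$$\sum\max\{B_j,0\}/h_j\le\beta .$$

At most one of these steps has $h_j=1/4$. For the others, (3.10) gives $\sum\min\{1/h_j,\beta\}\le8\beta$, so at most eight of them have $h_j\beta\le1$. If $k$ steps remain, the Cauchy–Schwarz inequality and (3.7), with sums over these steps, give

$$k^2\le\Big(\sum1/h_j\Big)\Big(\sum h_j\Big)\le8\beta\sum h_j\le32\,\delta .$$

This proves (i).

For (ii), let the run end at $x^j$ and put $t=t_j<3/4$. We have $z-x^j=(1-t)d^j+e$, where

$$e=N_xv+(1-t)(d^0-d^j)+\sum_{i<j}h_i(d^0-c^i),\qquad |e|\le|N_xv|+U_j .$$

Since another run follows, $|p(x^j)|\le b\le5/4$. From (3.5) and (3.9),

$$(p(x^j),z-x^j)\ge(1-t)\alpha_j-\tfrac14\beta-\tfrac14(\alpha_j+1.01\beta)=(\tfrac34-t)\alpha_j-0.5025\,\beta .$$

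Either $\alpha_j\ge-\beta/2$, or else $t\ge1/2$ and, by (3.9), $\alpha_j\ge-1.01\beta$. In both cases the right side is at least $-0.9\beta$. ∎

**Lemma 3.5** (Cycles)

A cycle costs at most $C\lambda^{-1/2}\Lambda^2\log\Lambda$ evaluations. It succeeds if $f(a)-f(\bar x)\ge17\lambda\Delta/\mu$.

**Proof**

At working points $f(a)-\Delta<\varphi\le f(a)$. If $b=5/4$ there are no gradient steps. Otherwise there are at most $1+10\Delta/b^2=1+10M$. Thus (a) and (b) occur at most $CM$ times.

By (3.5), $1<\beta/\Delta\le5\sqrt M$. Lemma 3.4(ii) then allows at most $C\Lambda$ consecutive runs, and so at most $CM\Lambda$ runs in all. Their numbers $\delta$ add up to at most $\Delta$. By lemma 3.4(i), the Cauchy–Schwarz inequality and (3.4), the runs contain at most

$$CM\Lambda+C\sqrt{M\Lambda\Delta}\le C\Lambda\lambda^{-1/2}$$

steps. A step takes at most $C\Lambda$ trials, and a trial at most $C\log\Lambda$ evaluations. This proves the first assertion.

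Under the second hypothesis, $E=f(\tilde a)-f(\bar x)\ge16\lambda\Delta/\mu$. On a shortest curve from $\tilde a$ to $\bar x$, let $u$ be the point at the fraction $8\Delta/E\le1/2$ of the length. By theorem 2.1(i),

$$f(u)\le f(\tilde a)-8\Delta,\qquad |u-\tilde a|^2\le(8\Delta/E)^2\,(2E/\mu)\le8\Delta/\lambda .$$

Hence $u$ is admissible, $|u-a|\le3\sqrt{\Delta/\lambda}$, and $\varphi(u)\le f(a)-3.5\Delta+2\eta$.

At a multiplier step, (3.3) and $4b\le5$ give

$$(w,u-x)\le\varphi(u)-\varphi(x)+\omega\le-2\Delta .$$

The test in (b) says that $(w,z-x)\ge-\Delta$. Therefore $(w,z-u)\ge\Delta$. Since $|w|^2\le17b^2$ and $\Pi u=u$, the step lowers $|z-u|^2$ by at least $\Delta^2/(17b^2)$. Initially $|z-u|^2\le9\Delta/\lambda$. There are thus at most $153M$ multiplier steps, and the cycle cannot fail. ∎

**Proof of theorem 3.1.**

Start with $a=x_0$ and $\Delta=1/(68\lambda)$, and perform cycles. After a success, replace $a$ by the point found. After a failure, stop and return $a$ if $\lambda\Delta\le\mu^2\varepsilon^2/272$, and otherwise halve $\Delta$. Then (3.1) always holds.

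By (2.5) and lemma 3.5, every cycle starts with $f(a)-f(\bar x)\le34\lambda\Delta/\mu$. At admissible points $f\ge f(\bar x)-2\eta$. So each value of $\Delta$ is used in at most $C\lambda/\mu$ cycles. There are at most $C\Lambda$ values, and lemma 3.5 gives the stated number of evaluations.

At the stop,

$$f(\tilde a)-f(\bar x)\le\mu\varepsilon^2/16+2\eta\le\mu\varepsilon^2/8 .$$

By (2.5), $|a-\bar x|\le\varepsilon/2+2\eta\le\varepsilon$. ∎

## 4. LOWER BOUNDS FOR THE NUMBER OF EVALUATIONS

We now allow an evaluation to return the derivatives of all orders of $f$ and $g$ at the chosen point. We keep the normalization $\Gamma=\sigma=K=1$, so that $\kappa=1/\mu$. The construction uses a resisting oracle [15] and a chain of hidden coordinates as in [3], here placed in the constraints.

**Theorem 4.1** (Sharpness)

Let $0<\mu\le c$, and let a deterministic method be given.

(i) For each $\lambda\in[\mu,1]$ there is a problem with $C^\infty$ data, in dimension at most $C\sqrt\lambda/\mu$, that satisfies (2.1)–(2.4) with $\lambda_0\le\lambda$. On it the method needs at least $c\sqrt\lambda/\mu$ evaluations to return a point within distance $1$ of $\bar x$. If $\lambda=\mu$, the problem satisfies (1.1) on $X\times Y$.

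(ii) For each $\theta\in[\kappa^{-1/3},1]$ there is a problem satisfying (2.1) and (2.2) on which the method needs at least $c\sqrt{\kappa/\theta}$ evaluations for the same task. This problem has $|\hat y|\le\theta$ on $X$, and satisfies (1.1) for all $x\in X$ and $|y|\le\theta$.

**Remark 4.2.** By (i), theorem 3.1 is sharp up to its logarithmic factors, and higher derivatives do not help. By (ii), it is not enough for $Y$ to contain all the least squares multipliers: $c\kappa^{2/3}$ evaluations may then be necessary. We have not determined the least constant that can replace $10$ in the definition of $Y$.

**Proof of theorem 4.1.**

Fix a smooth nondecreasing function $\chi$, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. Put

$$H=C_1/\sqrt\lambda,\qquad N=\lfloor1/(12\mu H)\rfloor,\qquad a_j(t)=10\,\chi(t/H-j+1).$$

For orthonormal vectors $e_1,\dots,e_N\in R^{2N}$ put $\psi(t)=\sum a_j(t)e_j$. The derivatives $a_j'$ have disjoint supports. We can therefore fix an absolute constant $C_1\ge4$ for which

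$$|\psi'|\le\sqrt\lambda,\qquad |\psi''|\le\lambda/44 .$$

For small $\mu$ we have $N\ge c\sqrt\lambda/\mu$. The arc length $s(t)=\int_0^t(1+|\psi'|^2)^{1/2}$ does not depend on the choice of the $e_j$.

For $x=(t,v)\in R\times R^{2N}$ define

$$f(x)=\mu\Big(s(t)-\frac1{8\mu}\Big)^2,\qquad g(x)=v-a_1(t)e_1-\sum_{j=2}^Na_j(t)\,\chi\big((e_{j-1},v)\big)\,e_j .$$

Take $x_0=0$, and let $X$ be the set of points at distance less than $2$ from $W$.

We first check the hypotheses. If $|g(t,v)|\le1$, induction on $j$ shows that $(e_j,v)\ge9$ whenever $t\ge jH$. If $j\ge2$ and $a_j(t)\ne0$ at a point of $X$, then $t>(j-\frac12)H$. Since $H\ge4$, it follows that $(e_{j-1},v)\ge7$ there. Consequently

$$g(t,v)=v-\psi(t)\quad\text{on }X .$$

Thus $S$ is a compact arc of the graph of $\psi$, we may take $A=\sqrt2$, and $G=[-\psi',I]$ satisfies the rank condition.

On $X$ we have $|s-1/(8\mu)|\le1/(8\mu)+7$. For small $\mu$ this gives $|\nabla f|\le1$, and $|Q|\le4\mu+11|\psi''|\le1$ on $X\times Y$.

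The level curves of $g$ in $X$ are translates of arcs of the graph. Along them $f$ has second derivative $2\mu$ with respect to arc length. Apply the computation (2.7) to these curves. For a unit vector $\tau\in\ker G(x)$ it gives $(Q(x,\hat y(x))\tau,\tau)=2\mu$, and so

$$(4.1)\qquad (Q(x,y)\tau,\tau)\ge2\mu-\frac\lambda{44}\,|y-\hat y(x)| .$$

In particular (2.3) holds, and for $y\in Y$ the right side is at least $2\mu-\lambda/4$. If $\lambda\le4\mu$, then (1.1) holds and $\lambda_0=\mu$. Otherwise take $\nu=\lambda/4$, which gives $\lambda_0=\mu+\lambda/2\le\lambda$.

Since $s(NH)\le\sqrt2\,NH<1/(8\mu)$, the solution $\bar x=(\bar t,\bar v)$ has $\bar t>NH$. Hence $(e_N,\bar v)=10$.

We now choose the $e_j$ against the method. When it asks for its $k$-th point $(t^k,v^k)$, choose $e_k$ orthogonal to $e_1,\dots,e_{k-1}$ and to $v^1,\dots,v^k$. All later $e_j$ will also be orthogonal to $v^k$. The terms of $g$ with $j>k$ therefore vanish near this point, so the answer is determined by $e_1,\dots,e_k$.

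Suppose that the method stops after fewer than $N$ evaluations. Choose the remaining $e_j$ orthogonal also to the $v$-component of its output. The output is then at distance at least $10$ from $\bar x$. This proves (i).

For (ii), use the same problem with $\lambda=\mu/\theta$. Since $GG^T\ge I$ and $\mu\le\theta^3$,

$$|\hat y|\le|G\nabla f|\le|\psi'|\le\sqrt{\mu/\theta}\le\theta .$$

For $|y|\le\theta$ the right side of (4.1) is at least $\mu$. Finally $\sqrt\lambda/\mu=\sqrt{\kappa/\theta}$. ∎
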